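# VERIFICATION FUNCTIONS OF LOW INTERACTION ORDER FOR MINIMAX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax control problems with a parameter in a compact metric space. The dynamics are bounded, measurable in time and Lipschitz in the state, the terminal cost is bounded and Lipschitz, and both depend continuously on the parameter. No convexity is assumed. We prove that a process is a strong local minimizer if and only if, on some tube and for every $\varepsilon>0$, its cost is certified up to $\varepsilon$ by a Hamilton-Jacobi subsolution that averages functions of finitely many, say $k$, scenarios at a time. The main result bounds $k$ by logarithms of covering numbers. For control-affine systems with bounded controls, whose control vector fields are Lipschitz in the state and of bounded variation in time, $k=O(\varepsilon^{-3})$ for every compact parameter set. If, in addition, that set has finite box dimension and the data are Hölder in the parameter, then $k=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ in every dimension. An example shows that this last bound is sharp up to the logarithm, and that no finite $k$ is exact in general.

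**Keywords.** Minimax optimal control; Hamilton-Jacobi inequalities; verification functions; metric entropy.

**2020 Mathematics Subject Classification.** 49K35, 49L20, 35F21.

## 1. Introduction

Our subject is the minimax optimal control problem

$$(P)\quad\begin{cases}\text{Minimize } J(u):=\max\limits_{\alpha\in\mathscr A} g(x_u(T,\alpha),\alpha)\\ \text{over measurable } u \text{ with } u(t)\in\Omega(t)\subset\mathbb R^m \text{ a.e., where, for each }\alpha\in\mathscr A,\\ \dot x_u(t,\alpha)=f(t,x_u(t,\alpha),u(t),\alpha)\ \text{ a.e. } t\in[S,T],\qquad x_u(S,\alpha)=x_0\in\mathbb R^n.\end{cases}$$

The parameter, or scenario, $\alpha$ ranges over a compact metric space $(\mathscr A,\rho)$, and one control drives all scenarios.

Vinter [2] proved a maximum principle for this problem. It was extended to state constraints in [3] and to mixed constraints in [4]. Scagliotti [5] treated control-affine systems by $\Gamma$-convergence of finite parameter sets, and noted that the size of these sets grows exponentially with the dimension of $\mathscr A$.

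For a single system, dynamic programming gives conditions that are also sufficient. Clarke and Vinter [6] used Lipschitz verification functions for local optimality, and Vinter [7] represented the relaxed minimum as a supremum over smooth Hamilton-Jacobi subsolutions. For finite $\mathscr A$, this theory applies to the stacked system and produces a function of all scenarios jointly; see also [8]. For averaged costs, Aronna, Palladino and Sierra [9] characterized the value function by an equation on an $L^2$ space, again with all scenarios coupled.

Patzi Aquino and Silva [1, Theorem 3.3] proposed a more economical certificate for $(P)$: one function $\phi(t,z,\alpha)$ of $z\in\mathbb R^n$ for each scenario, and a Hamilton-Jacobi inequality integrated against a probability measure $\Lambda$. As printed, however, their conditions hold for every feasible process once $\mathscr A$ has two points (Remark 3.6).

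Requiring each $\phi(\cdot,\cdot,\alpha)$ to be a subsolution does not repair this. Take $\mathscr A=\{-1,1\}$, $\dot x=\alpha u$ on $[0,1]$, $|u|\le1$, $x_0=0$ and $g(z,\alpha)=z$ for $|z|\le 1$. The minimax value is $0$, while each scenario alone has value $-1$. (Thus the interchange of infimum and maximum in [1, Proposition 5.2] also fails.) The value $0$ is certified by the average $\frac12(x(t,1)+x(t,-1))$, which is constant because the control is shared.

We therefore keep the measure $\Lambda$, minimize over the control outside the integral, and let $\phi$ depend on $k$ scenarios. We call $k$ the *order* and ask how large it must be. Under the hypotheses of [1, Theorem 3.3] in their global form, without the convexity assumption, we prove the following.

1. Strong local optimality is equivalent to the existence, on a fixed tube and for every accuracy $\varepsilon$, of such a verification function. Its order is bounded by a product of two logarithms of covering numbers (Theorem 3.4 and Proposition 5.1).
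2. For the control-affine class S1 below, order $O(\varepsilon^{-3})$ suffices for every compact $\mathscr A$. If $\mathscr A$ also has finite box dimension $d$ and the data are Hölder in $\alpha$, order $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ suffices (Corollary 3.5). This holds even when a constant times $\varepsilon^{-d}$ scenarios must take part (Remark 5.4).
3. One fixed problem in the latter class needs order at least $1/(8\varepsilon)$ for all small $\varepsilon$ (Theorem 5.3). Hence an exact certificate of finite order need not exist.

Existence with no bound on the order is close to what [7] and a finite approximation of $\mathscr A$ give for regular data. The upper and lower bounds on the order are, to our knowledge, new even for finite $\mathscr A$. Structured lower approximations of a different, tropical kind are studied for $N$-body systems in [10].

The proofs borrow several ideas. Lemma 2.3 adapts the isolation method of Valiant and Vazirani [11], as used to build low-degree polynomials for the OR function [12], to real data known only approximately. Proposition 3.1 uses Koopman's linearization on a Sobolev space; compare [13] for Lyapunov functions in that setting. Spans of tensor powers of reachable states are used to compute polynomial program invariants in [14]. Our certificate is an averaged squared distance to such spans. The lower bound is a dynamic version of the parity arguments of proof complexity [15, 16].

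Section 2 contains the hypotheses and two lemmas. Section 3 treats finite parameter sets and states the main theorem, which is proved in Section 4. Section 5 deals with sufficiency, the optimal value and sharpness. Section 6 lists what remains open.

## 2. Notation and Preliminary Results

We write $|\cdot|$ for the Euclidean norm and for cardinality, $a_+=\max\{a,0\}$, and $\mathscr U$ for the set of feasible controls. A *profile* is an element $x\in C(\mathscr A;\mathbb R^n)$. We set
$$\|x\|=\max_\alpha|x(\alpha)|,\qquad G(x)=\max_\alpha g(x(\alpha),\alpha).$$
Points of $\mathbb R^n$ are identified with constant profiles. Put $x_u(t)=x_u(t,\cdot)$ and $\|x_u-x_v\|_\infty=\max_t\|x_u(t)-x_v(t)\|$. A feasible process $(\bar u,\bar x)$ is a *strong local minimizer with radius* $r_0>0$ if $J(u)\ge J(\bar u)$ whenever $\|x_u-\bar x\|_\infty\le r_0$.

The standing hypotheses are as follows.

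**H1)** For each $z$, the map $f(\cdot,z,\cdot,\cdot)$ is measurable for the product of the Lebesgue $\sigma$-algebra in $t$ and the Borel $\sigma$-algebras in $u$ and $\alpha$.

**H2)** There are $k_f\in L^1$ and $c_f>0$ such that, for a.e. $t$ and all $u\in\Omega(t)$, $\alpha$, $z$, $z'$,
$$|f(t,z,u,\alpha)|\le c_f,\qquad |f(t,z,u,\alpha)-f(t,z',u,\alpha)|\le k_f(t)|z-z'|.$$

**H3)** There is a function $\theta$ with $\theta(s)\to0$ as $s\to0$ such that, for all $z,\alpha,\beta$,
$$\int_S^T\sup_{u\in\Omega(t)}|f(t,z,u,\alpha)-f(t,z,u,\beta)|\,dt\le\theta(\rho(\alpha,\beta)).$$

**H4)** $\Omega$ has nonempty values and a Borel graph.

**H5)** $g$ is continuous, $|g|\le c_g$, and each $g(\cdot,\alpha)$ is $k_g$-Lipschitz.

These are the hypotheses of [1, Theorem 3.3], in the global form to which [1, Section 4] reduces them by truncation. We omit the assumption that the velocity sets are closed and convex.

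The next three conditions are used only for explicit rates.

**S1)** The sets $\Omega(t)$ lie in a fixed bounded set and $f=f_0(t,z,\alpha)+\sum_{i=1}^mu_if_i(t,z,\alpha)$. There are a constant $c$ and nondecreasing functions $v_\alpha:[S,T]\to[0,c]$ such that, for $i\ge1$,
$$|f_i|\le c,\qquad |f_i(t,z,\alpha)-f_i(t',z',\alpha)|\le|v_\alpha(t)-v_\alpha(t')|+c|z-z'|.$$

**S2)** The sets $\Omega(t)$ lie in a fixed bounded set $U$, and $f(\cdot,\cdot,\cdot,\alpha)$ is Lipschitz on $[S,T]\times\mathbb R^n\times U$, uniformly in $\alpha$.

**D)** For some $d$, the space $\mathscr A$ is covered by $O(\eta^{-d})$ balls of radius $\eta$ as $\eta\to0$. For some $c,\gamma>0$, we have $\theta(s)\le cs^\gamma$ and $|g(z,\alpha)-g(z,\beta)|\le c\rho(\alpha,\beta)^\gamma$.

### 2.1. Verification functions

A *kernel of order $k$* is a real function $\phi(t,z_1,\dots,z_k,\alpha_1,\dots,\alpha_k)$ on $[S,T]\times(\mathbb R^n)^k\times\mathscr A^k$ with these properties:

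- $\phi$ and $\nabla_z\phi$ are bounded and continuous;
- $\phi$ is Lipschitz in $t$, uniformly in the other variables;
- for $t$ outside one null set, $\partial_t\phi$ exists and is continuous in the other variables.

A kernel and a Radon probability measure $\Lambda$ on $\mathscr A$ define a *function of order $k$* on profiles, together with its derivative along the dynamics:
$$\Phi(t,x)=\int_{\mathscr A^k}\phi\,d\Lambda^{\otimes k},$$
$$D\Phi(t,x,u)=\int_{\mathscr A^k}\Big(\partial_t\phi+\sum_{i=1}^k\nabla_{z_i}\phi\cdot f(t,x(\alpha_i),u,\alpha_i)\Big)d\Lambda^{\otimes k}.\tag{2.1}$$
Here $\phi$ and its derivatives are evaluated at $z_i=x(\alpha_i)$. A function of order $k$ also has every larger order.

**Definition 2.1.** Let $(\bar u,\bar x)$ be feasible and $0<r\le\infty$. A function $\Phi$ of order $k$ is an *$r$-verification function* if
$$\inf_{u\in\Omega(t)}D\Phi(t,x,u)\ge0\quad\text{for a.e. }t\text{ and all }x\text{ with }\|x-\bar x(t)\|\le r,\tag{2.2}$$
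$$\Phi(T,x)\le G(x)\quad\text{for all }x\text{ with }\|x-\bar x(T)\|\le r.\tag{2.3}$$

For $r=\infty$ the reference process plays no role.

### 2.2. Preliminary results

Define the pseudometric
$$d_*(\alpha,\beta)=\sup_{u,t}|x_u(t,\alpha)-x_u(t,\beta)|+\sup_{|z-x_0|\le c_f(T-S)}|g(z,\alpha)-g(z,\beta)|.$$
Let $N(\delta)$ be the least size of a $\delta$-net of $(\mathscr A,d_*)$. Let $M(\delta)$ be the least number of controls $u_j$ such that every $u\in\mathscr U$ satisfies $\|x_u-x_{u_j}\|_\infty\le\delta$ for some $j$.

**Lemma 2.2.** *Assume H1–H5. Trajectories starting from a profile remain continuous in $\alpha$, and $N(\delta)$ and $M(\delta)$ are finite. Moreover, as $\delta\to0$:*

*(i) under D, $\log N(\delta)=O(\log(1/\delta))$;*

*(ii) under S1, $\log M(\delta)=O(1/\delta)$;*

*(iii) under S2, $\log M(\delta)=O(\delta^{-m-1}\log(1/\delta))$.*

*Proof.* The arcs starting from a profile $x^0$ stay in a fixed ball. For $0<\eta\le1$, this ball has an $\eta$-net with at most $C\eta^{-n}$ points. Apply H3 at each point of the net, then H2 and Gronwall's lemma. For every control this gives
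$$|x(t,\alpha)-x(t,\beta)|\le e^{\|k_f\|_1}\Big(|x^0(\alpha)-x^0(\beta)|+2\eta\|k_f\|_1+C\eta^{-n}\theta(\rho(\alpha,\beta))\Big).$$
This proves continuity in $\alpha$, and shows that $d_*\to0$ uniformly as $\rho\to0$. Hence $N$ is finite by compactness, and $M$ is finite by the Arzelà-Ascoli theorem. Under D, the choice $\eta=\rho^{\gamma/(n+1)}$ gives $d_*\le C\rho^{\gamma/(n+1)}$ for $\rho\le1$, and (i) follows.

For (ii) and (iii), Gronwall's lemma gives
$$\|x_u-x_v\|_\infty\le e^{\|k_f\|_1}\sup_{t,\alpha}\Big|\int_S^t\big[f(\tau,x_v(\tau,\alpha),u(\tau),\alpha)-f(\tau,x_v(\tau,\alpha),v(\tau),\alpha)\big]d\tau\Big|.\tag{2.4}$$

Under S1, the functions $\tau\mapsto f_i(\tau,x_v(\tau,\alpha),\alpha)$, $i\ge1$, have uniformly bounded supremum and variation. Integration by parts bounds (2.4) by $C\max_t|\int_S^t(u-v)|$. The primitives of controls are uniformly Lipschitz and vanish at $S$. Such a family splits into $e^{O(1/\delta)}$ sets of uniform diameter at most $\delta$ [17]. This proves (ii).

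Under S2, cover $[S,T]\times U$ by $q=O(\delta^{-m-1})$ disjoint grid cells of side $\delta$. For each control, record the time its graph spends in each cell, to precision $\delta/q$. There are at most $(Cq/\delta)^q$ records. If $u$ and $v$ have the same record, freezing the Lipschitz function $(\tau,w)\mapsto f(\tau,x_v(\tau,\alpha),w,\alpha)$ on each cell shows that (2.4) is $O(\delta)$. This proves (iii). □

The next lemma isolates one large coordinate of each vector in a finite family, with a margin.

**Lemma 2.3.** *Let $B$ be a nonempty finite set, $\ell=\lceil\log_2(2|B|)\rceil$ and $\lambda_0<\dots<\lambda_{2\ell}$. Let $c_1,\dots,c_M\in\mathbb R^B$ satisfy $\max_Bc_j\ge\lambda_{2\ell}$, and put $k=\lfloor32\ell\log M\rfloor+1$. Then there are sets $B_1,\dots,B_k\subset B$ and indices $l_1,\dots,l_k\in\{1,\dots,2\ell\}$ with the following property. For every $j$ there are $i$ and $\beta\in B_i$ such that*
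$$c_j(\beta)\ge\lambda_{l_i},\qquad c_j(\beta')<\lambda_{l_i-1}\quad\text{for all }\beta'\in B_i\setminus\{\beta\}.\tag{2.5}$$

*Proof.* Choose $l\in\{1,\dots,2\ell\}$ and $p\in\{2,\dots,\ell+1\}$ uniformly and independently. Form a subset of $B$ by keeping each element independently with probability $2^{-p}$.

Fix $j$ and let $a_l=|\{\beta:c_j(\beta)\ge\lambda_l\}|$. Since $|B|\ge a_0\ge\dots\ge a_{2\ell}\ge1$, fewer than $\ell$ indices satisfy $a_{l-1}>2a_l$. Thus $a_{l-1}\le2a_l$ with probability at least $1/2$. Given such an $l$, with probability $1/\ell$ we have $4a_l\le2^p<8a_l$. Given both events, (2.5) holds for the random subset with probability
$$a_l2^{-p}(1-2^{-p})^{a_{l-1}-1}\ge\tfrac18(1-2a_l2^{-p})\ge\tfrac1{16}.$$
One trial therefore succeeds for $j$ with probability at least $1/(32\ell)$. After $k$ independent trials, the probability that some $j$ has no success is at most $Me^{-k/(32\ell)}<1$. □

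## 3. The Main Results: Necessary Conditions of Low Order

### 3.1. Finite parameter sets

Let $\mathscr A$ be finite, and let $R(t)=\{x_u(t):u\in\mathscr U\}$. We show that a product of $k$ factors vanishing near $R(T)$ yields a monotone function of order $2k$ on the whole time interval. The order depends neither on $|\mathscr A|$ nor on the dynamics.

**Proposition 3.1.** *Let $\mathscr A$ be finite and assume H1, H2 and H4. Suppose that*
$$F(x)=\prod_{i=1}^k\Big(1-\sum_{\alpha\in\mathscr A}s_{i,\alpha}(x(\alpha))\Big),\qquad s_{i,\alpha}\in C_c^\infty(\mathbb R^n),\tag{3.1}$$
*vanishes whenever $\operatorname{dist}(x,R(T))\le\eta$, for some $\eta>0$. Then there is a function $\Psi\ge0$ of order $2k$, with $\Lambda$ uniform on $\mathscr A$, such that*
$$\Psi(S,x_0)=0,\qquad\Psi(T,x)\ge F(x)^2,\qquad D\Psi(t,x,u)\le0$$
*for a.e. $t$, all profiles $x$ and all $u\in\Omega(t)$.*

*Proof.* Fix an integer $q>n/2+1$ and form the Hilbert sum $E=\mathbb R\oplus\bigoplus_\alpha H^q(\mathbb R^n)$. For a profile $x$, define $\kappa(x)\in E^*$ by
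$$\kappa(x)\big(e_0,(e_\alpha)\big)=e_0+\sum_\alpha e_\alpha(x(\alpha)).$$
Then $\kappa(x)=\int\kappa_\alpha(x(\alpha))\,d\Lambda(\alpha)$, where $\kappa_\alpha(z)e=e_0+|\mathscr A|e_\alpha(z)$. By the choice of $q$, each $\kappa_\alpha:\mathbb R^n\to E^*$ is $C^1$, and it is bounded together with its derivative.

Put $K(x)=\kappa(x)^{\otimes k}$. This is an element of the separable Hilbert tensor product $\mathscr H=(E^*)^{\otimes k}$. Each factor in (3.1) is the value of $\kappa(x)$ at an element of $E$. Hence $F(x)=\langle\mathbf F,K(x)\rangle$ for some $\mathbf F\in\mathscr H$.

Let $\delta=\frac13\eta e^{-\|k_f\|_1}$ and $h(t,a)=\min\{k_f(t)(a+2\delta),4c_f\}$. Let $\omega$ solve
$$\dot\omega=h(t,\omega+\delta),\qquad\omega(S)=0.$$
Then $\omega$ is nonnegative and $4c_f$-Lipschitz, and $\omega+3\delta\le\eta$ by Gronwall's lemma. For $\lambda\ge0$ define
$$W(t,\lambda)=\overline{\operatorname{span}}\{K(y):\operatorname{dist}(y,R(t))\le\lambda+\omega(t)\}.$$
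Let $P(t,\lambda)$ be the orthogonal projection onto $W(t,\lambda)^\perp$. It is nonincreasing in $\lambda$, so the weak integral
$$Q(t)=\frac1\delta\int_0^\delta P(t,\lambda)\,d\lambda$$
is well defined.

**Claim 3.2.** *$Q$ is Lipschitz in operator norm, and weakly differentiable outside a null set.*

The function $\operatorname{dist}(y,R(\cdot))$ is $c_f$-Lipschitz. With $\Delta=5c_f|t-t'|$, it follows that $W(t,\lambda)\subset W(t',\lambda+\Delta)$, that is, $P(t',\lambda+\Delta)\le P(t,\lambda)$. Since $0\le P\le I$,
$$Q(t')\le\frac\Delta\delta I+\frac1\delta\int_0^\delta P(t',\lambda+\Delta)\,d\lambda\le\frac\Delta\delta I+Q(t).$$
Exchanging $t$ and $t'$ gives $\|Q(t)-Q(t')\|\le\Delta/\delta$.

Outside one null set, $\langle Q(t)\xi,\xi'\rangle$ is differentiable for all $\xi,\xi'$ in a countable dense set. The difference quotients of $Q$ are uniformly bounded, so at these times they converge weakly to a bounded operator. The claim is proved.

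**Claim 3.3.** *There is $c_0\ge0$ such that every trajectory $x(\cdot)$ on any interval $[t,t']$, with any initial profile, satisfies*
$$\langle Q(t')K(x(t')),K(x(t'))\rangle\le e^{2kc_0(t'-t)}\langle Q(t)K(x(t)),K(x(t))\rangle.$$

Let $v$ be the control of the trajectory. Let $f^\delta$ be the convolution of $f$ in $z$ with a mollifier supported in the ball of radius $\delta$. Define
$$b_\alpha(\tau,z)=f^\delta(\tau,z,v(\tau),\alpha)+(f-f^\delta)(\tau,x(\tau,\alpha),v(\tau),\alpha).$$
Then $x(\cdot,\alpha)$ is an integral curve of $b_\alpha$, and
$$|b_\alpha|\le3c_f,\qquad|b_\alpha(\tau,z)-f(\tau,z,v(\tau),\alpha)|\le2\delta k_f(\tau).\tag{3.2}$$
The $z$-derivatives of $b_\alpha$ are those of $f^\delta$. They are bounded independently of $\tau$, $v$ and $x(\cdot)$. Let $Z_\alpha$ be the flow of $b_\alpha$ from $t$ to $t'$, and put $(Zy)(\alpha)=Z_\alpha(y(\alpha))$. Thus $Zx(t)=x(t')$.

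We first bound the action of the flow on $H^q$. For $w\in C_c^\infty$, its composition $w_\tau$ with the flow from $\tau$ to $t'$ solves $\partial_\tau w_\tau+b_\alpha\cdot\nabla w_\tau=0$. Apply $\partial^\gamma$ with $|\gamma|\le q$, multiply by $\partial^\gamma w_\tau$ and integrate in $z$. The top-order term is
$$\int (b_\alpha\cdot\nabla\partial^\gamma w_\tau)\,\partial^\gamma w_\tau=-\tfrac12\int(\operatorname{div}b_\alpha)|\partial^\gamma w_\tau|^2.$$
The other terms from Leibniz's rule involve at most $q$ derivatives of $w_\tau$. By Gronwall's lemma and density,
$$\|w\circ Z_\alpha\|_{H^q}\le e^{c_0(t'-t)}\|w\|_{H^q}\qquad(w\in H^q),$$
with $c_0$ depending only on $n,q,c_f$ and the mollifier.

Take the $k$-th tensor power of the adjoint of the map $(e_0,(e_\alpha))\mapsto(e_0,(e_\alpha\circ Z_\alpha))$. This is an operator $\mathbf U$ on $\mathscr H$ with
$$\mathbf UK(y)=K(Zy)\ \text{ for all }y,\qquad\|\mathbf U\|\le e^{kc_0(t'-t)}.$$

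Next we show that $\mathbf UW(t,\lambda)\subset W(t',\lambda)$ for $0\le\lambda\le\delta$. Let $\|y-y_0\|\le\lambda+\omega(t)$ with $y_0\in\overline{R(t)}$. Move $y$ by the fields $b_\alpha$, and move $y_0$ by the original system with control $v$. The second trajectory ends in $\overline{R(t')}$, by concatenation of controls and continuous dependence. By (3.2), the distance $a(\tau)$ between the two $\alpha$-components satisfies $\dot a\le h(\tau,a)$. On the other hand,
$$\tfrac{d}{d\tau}(\lambda+\omega)=h(\tau,\delta+\omega)\ge h(\tau,\lambda+\omega).$$
Since $h(\tau,\cdot)$ is $k_f(\tau)$-Lipschitz, comparison gives $a\le\lambda+\omega$ on $[t,t']$. Hence $K(Zy)\in W(t',\lambda)$, which proves the inclusion.

Consequently,
$$\operatorname{dist}(K(x(t')),W(t',\lambda))\le\|\mathbf U\|\operatorname{dist}(K(x(t)),W(t,\lambda)).$$
Squaring and averaging over $\lambda\in[0,\delta]$ proves the claim.

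Now define
$$\Psi(t,x)=\|\mathbf F\|^2e^{2kc_0(T-t)}\langle Q(t)K(x),K(x)\rangle\ge0.$$
It has order $2k$, with kernel
$$\|\mathbf F\|^2e^{2kc_0(T-t)}\Big\langle Q(t)\bigotimes_{i=1}^k\kappa_{\alpha_i}(z_i),\bigotimes_{i=k+1}^{2k}\kappa_{\alpha_i}(z_i)\Big\rangle.$$
Claim 3.2 gives the required regularity. Since $K(x_0)\in W(S,\lambda)$, we have $\Psi(S,x_0)=0$. For $\lambda\le\delta$ we have $\lambda+\omega(T)\le\eta$, so $\mathbf F\perp W(T,\lambda)$. Hence $|F(x)|\le\|\mathbf F\|\,\|P(T,\lambda)K(x)\|$, which gives $\Psi(T,x)\ge F(x)^2$.

By Claim 3.3, $\Psi$ is nonincreasing along every trajectory. It remains to deduce the pointwise inequality. We use the measurable projection and selection theorems [18, Chapter III]: a Lebesgue$\times$Borel subset of $[S,T]\times\mathbb R^m$ has a Lebesgue measurable projection onto $[S,T]$, and admits a measurable selection over that projection.

Fix $x$, and suppose that the projection $I_x$ of $\{(t,u):u\in\Omega(t),\ D\Psi(t,x,u)>0\}$ has positive measure. Extend a selection to a feasible control $v$. Choose $t\in I_x$, $t<T$, at which $Q$ is weakly differentiable and which is a Lebesgue point of each map $\tau\mapsto f(\tau,x(\alpha),v(\tau),\alpha)$. By H2, the trajectory from $(t,x)$ with control $v$ has right derivative $(f(t,x(\alpha),v(t),\alpha))_\alpha$ at $t$. So $\Psi$ has right derivative $D\Psi(t,x,v(t))>0$ along it, a contradiction.

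Thus $I_x$ is null. Apply this to a countable dense set of profiles, and use the continuity of $D\Psi(t,\cdot,u)$. □

### 3.2. Compact parameter sets

We can now state the main result.

**Theorem 3.4.** *Assume H1–H5, and let $(\bar u,\bar x)$ be a strong local minimizer of $(P)$ with radius $2r$. There is a constant $C$, depending only on $r,c_f,c_g,k_g$ and $T-S$, with the following property. For $\varepsilon\in(0,1)$ put*
$$\nu=\min\{N(\varepsilon/C),M(\varepsilon/C)\}.$$
*Then there are a kernel of order $k$ and a finitely supported probability measure $\Lambda$ whose function $\Phi$ satisfies:*

*(i) the Hamilton-Jacobi inequality (2.2);*

*(ii) $\Phi(T,x)\le G(x)$ for every profile $x$;*

*(iii) $\Phi(S,x_0)=J(\bar u)-\varepsilon$;*

*(iv) the order bound*
$$k\le\min\Big\{\nu,\ C\log(2\nu)\,\log\Big(2M\Big(\frac{\varepsilon}{C\log(2\nu)}\Big)\Big)\Big\}.$$

*The same conclusions hold with $r=\infty$ and $\inf_{\mathscr U}J$ in place of $J(\bar u)$, whether or not the infimum is attained.*

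**Corollary 3.5.** *In Theorem 3.4, as $\varepsilon\to0$, the order can be taken to be:*

*(a) $O(\varepsilon^{-3})$ under S1;*

*(b) $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ under S1 and D;*

*(c) $O(\varepsilon^{-1}\log^2(2|\mathscr A|))$ under S1, if $\mathscr A$ is finite;*

*(d) $O(\varepsilon^{-p(p+2)})$ for every $p>m+1$ under S2.*

*In (a), (c) and (d), the implied constants do not depend on $\mathscr A$ or $\theta$, once $r$ and the other constants in the hypotheses are fixed.*

*Proof.* If $\log M(\delta)=O(\delta^{-p})$, then (iv) gives $k=O(\varepsilon^{-p}\log^{p+1}(2\nu))$. By Lemma 2.2 we may take $p=1$ under S1 and any $p>m+1$ under S2. For (a) and (d), use $\nu\le M(\varepsilon/C)$. For (b), use $\nu\le N(\varepsilon/C)$. For (c), use $\nu\le|\mathscr A|$. □

**Remark 3.6.** In [1, Theorem 3.3], the Hamilton-Jacobi inequality is imposed only on selections of a set $\partial_{[\mathscr A]}\phi(t,z,\alpha)$, which is empty unless $\alpha$ maximizes $\phi(t,z,\cdot)$. Let $\mathscr A$ have at least two points. Take any feasible $\bar u$, a worst scenario $\alpha_0$ for it, and
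$$\Lambda=\delta_{\alpha_0},\qquad\phi(t,z,\alpha)=J(\bar u)-(t-S)(c-\rho(\alpha,\alpha_0)).$$
For $t>S$ the point $\alpha_0$ is not a maximizer, so the inequality is void. The remaining conclusions of that theorem hold for large $c$, because $g$ is bounded. Those conditions therefore do not single out minimizers. Ours do, by Proposition 5.1.

## 4. Proof of Theorem 3.4

**Step 1. Removal of the tube.** Write $\bar J=J(\bar u)$. Add to each scenario a scalar state $y$, with
$$\dot y=\min\{r,(|z-\bar x(t,\alpha)|-r)_+\},\qquad y(S)=0,$$
where $z$ is the original state. The augmented system satisfies H1, H2 and H4. Put
$$\mu=16c_fc_g/r^2,\qquad\tilde g(z,y,\alpha)=g(z,\alpha)+\mu|y|,\qquad c_u(\alpha)=\tilde g(x_u(T,\alpha),y_u(T,\alpha),\alpha).$$
We claim that
$$\max_{\mathscr A}c_u\ge\bar J\qquad\text{for all }u\in\mathscr U.\tag{4.1}$$
If $\|x_u-\bar x\|_\infty\le2r$, this follows from local minimality. Otherwise, for some $\alpha$, the $2c_f$-Lipschitz function $|x_u(\cdot,\alpha)-\bar x(\cdot,\alpha)|$ rises from $0$ to more than $2r$. It is then at least $3r/2$ on an interval of length $r/(4c_f)$. Hence $y_u(T,\alpha)\ge r^2/(8c_f)$ and $c_u(\alpha)\ge c_g\ge\bar J$.

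For the last assertion of the theorem, take instead $\dot y=0$, $\mu=0$ and $\bar J=\inf J$. Then (4.1) is immediate, and the remaining steps are the same.

With $C_0=1+k_g+\mu+2\mu(T-S)$, each $\tilde g(\cdot,\cdot,\alpha)$ is $C_0$-Lipschitz, and
$$|c_u(\alpha)-c_v(\alpha)|\le C_0\|x_u-x_v\|_\infty,\qquad|c_u(\alpha)-c_u(\beta)|\le C_0d_*(\alpha,\beta).\tag{4.2}$$

**Step 2. A finite set of scenarios.** Let $\delta_0=\varepsilon/(2C_0)$. There is a set $B\subset\mathscr A$ with $|B|\le\min\{N(\delta_0),M(\delta_0)\}$ and
$$\max_Bc_u\ge\bar J-\varepsilon/2\qquad\text{for all }u\in\mathscr U.\tag{4.3}$$
Indeed, by (4.1) and (4.2), any $\delta_0$-net of $(\mathscr A,d_*)$ satisfies (4.3). So does the set obtained by choosing one maximizer of $c_v$ for each control $v$ in a $\delta_0$-net of the trajectories.

**Step 3. A terminal product with few factors.** Put
$$\ell=\lceil\log_2(2|B|)\rceil,\qquad w=\frac\varepsilon{4\ell},\qquad\lambda_l=\bar J-\varepsilon+lw\quad(0\le l\le2\ell).$$
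Choose $M_0=M(w/(4C_0))$ controls $u_j$ whose trajectories form a $w/(4C_0)$-net. By (4.3), Lemma 2.3 applies to the vectors $c_j=c_{u_j}|_B$. It gives $k_0=\lfloor32\ell\log M_0\rfloor+1$ pairs $(B_i,l_i)$.

Let $\tilde R(T)\subset(\mathbb R^{n+1})^B$ be the reachable set of the augmented system with parameter set $B$. Let $\mathcal N$ be its closed neighborhood of radius $\eta=w/(12C_0)$. Since $w/4+w/12=w/3$, every $\tilde x\in\mathcal N$ admits an index $j$ with
$$|\tilde g(\tilde x(\beta),\beta)-c_j(\beta)|\le w/3\qquad\text{for all }\beta\in B.\tag{4.4}$$

Take a closed ball $\mathbf B\subset\mathbb R^{n+1}$ containing all components of all points of $\mathcal N$. For $\beta\in B_i$, choose $s_{i,\beta}\in C_c^\infty(\mathbb R^{n+1})$ with
$$s_{i,\beta}=1\ \text{ on }\mathbf B\cap\{\tilde g(\cdot,\beta)\ge\lambda_{l_i}-w/3\},\qquad s_{i,\beta}=0\ \text{ on }\{\tilde g(\cdot,\beta)\le\lambda_{l_i-1}+w/3\}.$$
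This is possible because the first set is compact, the second is closed, and they are disjoint. Put $s_{i,\beta}=0$ for $\beta\notin B_i$, and define $F$ by (3.1) with these $k_0$ factors.

Let $\tilde x\in\mathcal N$. By (4.4) and (2.5), for some $i$ exactly one of the numbers $s_{i,\beta}(\tilde x(\beta))$ equals $1$ and the others vanish. If instead all terminal costs of a profile are at most $\lambda_0$, then all these numbers vanish. Therefore
$$F=0\ \text{ on }\mathcal N,\qquad F(\tilde x)=1\ \text{ if }\max_{\beta\in B}\tilde g(\tilde x(\beta),\beta)\le\bar J-\varepsilon.\tag{4.5}$$

**Step 4. The verification function.** Apply Proposition 3.1 to $F$ and the augmented system on $B$. With the resulting $\Psi$, define
$$\Phi(t,x)=\bar J-\varepsilon-2c_g\Psi\big(t,(x(\beta),0)_{\beta\in B}\big).$$
Let $\Lambda$ be uniform on $B$. For $\beta\in B$, choose $\chi_\beta\in C(\mathscr A)$ equal to $1$ at $\beta$ and to $0$ on $B\setminus\{\beta\}$. Extend the kernel from $B^{2k_0}$ to $\mathscr A^{2k_0}$ by multiplying its value at $(\beta_i)_i$ by $\prod_i\chi_{\beta_i}(\alpha_i)$ and summing over $(\beta_i)_i$. Thus $\Phi$ has order $2k_0$.

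It also has order $|B|$. To see this, enumerate $B=\{\beta_1,\dots,\beta_{|B|}\}$, view $\Phi$ as a function of $t$ and $z_i=x(\beta_i)$, and use the kernel $|B|^{|B|}\Phi(t,z)\prod_i\chi_{\beta_i}(\alpha_i)$. Since $\ell\le3\log(2|B|)$ and $M,N$ are nonincreasing, (iv) follows when $C$ is a large multiple of $C_0$.

If $\|x-\bar x(t)\|\le r$, the added states have zero velocity. Hence $D\Phi=-2c_gD\Psi\ge0$, which is (i). Statement (iii) holds because $\Psi$ vanishes at the initial point.

For (ii), if $G(x)>\bar J-\varepsilon$, it suffices to use $\Psi\ge0$. If $G(x)\le\bar J-\varepsilon$, then (4.5) and $\Psi(T,\cdot)\ge F^2$ give
$$\Phi(T,x)\le\bar J-2c_g\le-c_g\le G(x).$$
This completes the proof. □

## 5. Sufficient Conditions and the Optimal Value

Hypotheses H1–H5 remain in force.

### 5.1. Sufficient conditions

**Proposition 5.1.** *A feasible process $(\bar u,\bar x)$ is a strong local minimizer if and only if there is $r>0$ such that, for every $\varepsilon>0$, some $r$-verification function of finite order satisfies $\Phi(S,x_0)\ge J(\bar u)-\varepsilon$.*

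*Proof.* Necessity is Theorem 3.4. For sufficiency, let $x(\cdot)$ be a trajectory on $[t,t']$, with control $u$, that stays within distance $r$ of $\bar x$. For fixed $\alpha_1,\dots,\alpha_k$, the kernel evaluated along this trajectory is Lipschitz in time. Since $\nabla_z\phi$ is continuous, its derivative is a.e. the integrand in (2.1). Fubini's theorem and (2.2) give
$$\Phi(t',x(t'))-\Phi(t,x(t))=\int_t^{t'}D\Phi(\tau,x(\tau),u(\tau))\,d\tau\ge0.\tag{5.1}$$
If $\|x_u-\bar x\|_\infty\le r$, then (5.1) and (2.3) give $J(u)\ge\Phi(S,x_0)\ge J(\bar u)-\varepsilon$. Now let $\varepsilon\to0$. □

Let $\Phi_j$ be given by Theorem 3.4 with $\varepsilon=2^{-j}$. The envelope $\varphi=\sup_j\Phi_j$ is nondecreasing along trajectories in the tube, and it satisfies
$$\varphi(T,\cdot)\le G,\qquad\varphi(S,x_0)=J(\bar u).$$
These are the counterparts of the exact boundary conditions (3.13)–(3.14) of [1].

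### 5.2. The optimal value and sharpness

Let $V=\inf_{\mathscr U}J$. Let $V_k$ be the supremum of $\Phi(S,x_0)$ over all $\infty$-verification functions of order $k$. Inequality (5.1) gives $V_k\le V$, so Theorem 3.4 and Corollary 3.5 yield the following.

**Corollary 5.2.** *The sequence $V_k$ is nondecreasing and converges to $V$. Under S1, $V-V_k=O(k^{-1/3})$. Under S1 and D, $V-V_k=O(k^{-1}\log^2k)$.*

The power of $k$ in the last estimate cannot be improved.

**Theorem 5.3.** *There is a problem with $n=4$, $m=1$ and compact convex velocity sets, satisfying H1–H5, S1 and D with $d=1$, that has the following properties. The control $\bar u=0$ is a global minimizer, with $J(\bar u)=0$. For every $0<r\le\infty$ and $k\ge\max\{2,2/r\}$, every $r$-verification function of order $k$ satisfies*
$$\Phi(S,x_0)\le-\frac1{8k}.$$
*In particular, no verification function of finite order, on any tube, satisfies $\Phi(S,x_0)=J(\bar u)$.*

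*Proof.* **The data.** For $L\in\{4,8,16,\dots\}$, let
$$\mathscr A_L=\{(i/L,(i+1)/L):1\le i<L\}\cup\{(1,1/L)\}.$$
These are the $L$ edges of a cycle with vertices $1/L,2/L,\dots,1$. Let
$$\mathscr A=\bigcup_L\mathscr A_L\ \cup\ \{(p,p):0\le p\le1\}\ \cup\ \{(1,0)\}\subset\mathbb R^2.$$
This set is compact. The sets $\mathscr A_L$ with $L\le1/\eta$ have at most $2/\eta$ points in total, and the others lie within $\eta$ of the diagonal or of $(1,0)$. So $O(1/\eta)$ balls of radius $\eta$ cover $\mathscr A$.

For $\alpha=(p,q)\in\mathscr A$, put
$$(h(\alpha),\sigma(\alpha))=\begin{cases}(q-p,\,1)&\text{if }p\le q,\\(q,\,-1)&\text{if }p>q.\end{cases}$$
The two parts of $\mathscr A$ are a positive distance apart, so $h$ and $\sigma$ are Lipschitz. We have $h=1/L$ exactly on $\mathscr A_L$, and $h=0$ outside $\bigcup_L\mathscr A_L$. Also $\prod_{\mathscr A_L}\sigma=-1$.

Define
$$\psi(a,b,c)=\operatorname{sgn}(abc)\min\{|a|,|b|,|c|,1\},\qquad I(p)=[1,1+p]\cup[3,3+p]\cup[4,4+p],$$
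$$\gamma(\zeta,\alpha)=\Big(\frac{h(\alpha)}4-|\zeta-h(\alpha)|\Big)_+,\qquad e(\zeta,\alpha)=\operatorname{dist}\Big(\min\{\zeta_+,\tfrac14\},\big[\tfrac34h(\alpha),\tfrac32h(\alpha)\big]\Big).$$
The functions $\psi,\gamma,e$ are bounded and Lipschitz. Take $[S,T]=[0,5]$, $\Omega=[-1,1]$, the state $(\zeta,a,b,y)$ with $x_0=0$, and
$$\dot\zeta=u\mathbf 1_{[0,1]},\qquad\dot a=u\mathbf 1_{I(p)},\qquad\dot b=u\mathbf 1_{I(q)},\qquad\dot y=\mathbf 1_{[2,3]}\,\psi(a,b,\gamma(\zeta,\alpha)),$$
$$g=-\sigma(\alpha)\psi(a,b,y)-e(\zeta,\alpha).$$
The indicators have uniformly bounded variation, and $\|\mathbf 1_{I(p)}-\mathbf 1_{I(p')}\|_1\le3|p-p'|$. Hence H1–H5, S1 and D hold. The velocity sets are segments.

**The optimal value.** The control $0$ gives the zero trajectory and $J(0)=0$. Let $u$ be any control, and let $\zeta=\int_0^1u$. If $\zeta\le0$, any scenario with $h=0$ ends with $y=e=0$, so $J(u)\ge0$.

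If $\zeta>0$, there is an $L$ such that $e(\zeta,\cdot)=0$ on $\mathscr A_L$, because the intervals $[3/(4L),3/(2L)]$ cover $(0,1/4]$. Put $w(p)=\int_1^{1+p}u$ and $\hat w(p)=\int_{I(p)}u$. The final state of scenario $(p,q)$ has
$$a=\hat w(p),\qquad b=\hat w(q),\qquad y=\psi(w(p),w(q),\gamma).$$
Suppose $J(u)<0$. Since $\gamma\ge0$, it follows that
$$\sigma(p,q)\,w(p)\hat w(p)\,w(q)\hat w(q)>0\qquad\text{for all }(p,q)\in\mathscr A_L.$$
Each vertex lies on two edges, so the product of the left sides is minus a square. This is a contradiction. Thus $J\ge0$ and $\bar u=0$ is optimal.

**The lower bound.** Choose a power of two $L$ with $k<L\le2k$. Then $L\ge4$ and $2/L\le r$. At $\zeta=1/L$ we have
$$\gamma=\frac1{4L},\ e=0\ \text{ on }\mathscr A_L,\qquad\gamma=0,\ e\ge\frac1{4L}\ \text{ on }\mathscr A\setminus\mathscr A_L.\tag{5.2}$$
The second statement holds because $h\ge2/L$ or $h\le1/(2L)$ outside $\mathscr A_L$.

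For $\tau\in\{-1,1\}^{\mathscr A_L}$, extended by zero to $\mathscr A$, let
$$x^\tau(\alpha)=\Big(\frac1L,\,0,\,0,\,\frac{\tau(\alpha)}{4L}\Big).$$
This is a profile, since the points of $\mathscr A_L$ are isolated. Call $\tau$ *even* if $\prod_{\mathscr A_L}\tau=1$, and *odd* otherwise. The even patterns are exactly those of the form $\tau(p,q)=\xi(p)\xi(q)$, for signs $\xi$ on the vertices.

Given such signs, let $w_\xi$ be the piecewise linear function with $w_\xi(0)=0$ and $w_\xi(i/L)=\xi(i/L)/(4L)$. Then $|\dot w_\xi|\le1/2$. All trajectories below have norm at most $2/L$, so (5.1) applies to them.

Let $\tau$ be even, with vertex signs $\xi$. On the first four unit intervals use, in turn, the controls $1/L$, $\dot w_\xi(t-1)$, $0$ and $-\dot w_\xi(t-3)$. By (5.2), they steer $x_0$ to $x^\tau$. Hence
$$\Phi(0,x_0)\le\Phi(4,x^\tau)\qquad(\tau\text{ even}).\tag{5.3}$$

Let $\tau$ be odd. Then $\sigma\tau$ is even; let $\xi$ be vertex signs for it. Start from $x^\tau$ at time $4$ and use the control $\dot w_\xi(t-4)$. The terminal cost equals $-1/(4L)$ on $\mathscr A_L$. Elsewhere it equals $-e\le-1/(4L)$. Hence
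$$\Phi(4,x^\tau)\le-\frac1{4L}\qquad(\tau\text{ odd}).\tag{5.4}$$

For fixed $\alpha_1,\dots,\alpha_k$, the kernel evaluated at $x^\tau$ depends on at most $k<L$ coordinates of $\tau$. Flipping an unused coordinate exchanges even and odd patterns and leaves the kernel unchanged. Integrating against $\Lambda^{\otimes k}$, we find that $\Phi(4,x^\tau)$ has the same average over even and over odd $\tau$. Now (5.3) and (5.4) give
$$\Phi(0,x_0)\le-\frac1{4L}\le-\frac1{8k}.$$
The last assertion follows because a function of order $k$ has every larger order. □

**Remark 5.4.** The order bounds cannot be obtained by discarding scenarios. Let $d\ge2$, $\mathscr A=\Omega=[0,1]^d$, $\dot x=u$ on $[0,1]$, $x_0=0$ and $g(z,\alpha)=-\min\{1,|z-\alpha|\}$. Then S1 and D hold, and $V=0$.

Let $\Phi$ be an $\infty$-verification function whose measure has finite support $B$. Suppose that some $z\in\mathscr A$ has distance more than $2\varepsilon$ from $B$, where $2\varepsilon<1$. The exterior of a ball in $\mathbb R^d$ is path connected, so there is a profile $x$ equal to $z$ on $B$ with $|x(\alpha)-\alpha|\ge2\varepsilon$ everywhere. The constant profile $z$ is reachable, so
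$$\Phi(0,x_0)\le\Phi(1,z)=\Phi(1,x)\le-2\varepsilon.$$
Accuracy $\varepsilon$ therefore needs at least $c_d\varepsilon^{-d}$ atoms, although order $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ is enough.

**Remark 5.5.** In contrast with [1], we do not require $\Lambda$ to be carried by the worst scenarios of $\bar u$. With that requirement Theorem 3.4 would be false. Let $\mathscr A=\{0\}\cup\{\pm1/j:j\ge1\}$, $\dot x=u\in[-1,1]$ on $[0,1]$ and $x_0=0$. Let $g(z,\alpha)=z^2/2-(z-\alpha)^2$, with $z$ truncated to $[-1,1]$. Every $z\in[-1,1]$ is within $|z|/2$ of $\mathscr A$. So $\bar u=0$ is optimal with cost $0$, and its only worst scenario is $0$.

Put $z=\min\{r,1\}$. Let $x(\alpha)=z$ for $|\alpha|\le z/8$, and $x(\alpha)=0$ otherwise. This is a profile. Every $r$-verification function with $\Lambda=\delta_0$ satisfies
$$\Phi(0,x_0)\le\Phi(1,z)=\Phi(1,x)\le G(x)\le-z^2/64.$$

## 6. Closing Remarks and Open Questions

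Under H1–H5, verification functions averaged against a measure on the parameter set characterize strong local minimax optimality, provided that scenarios may interact. Under S1 and D, the worst-case order needed for accuracy $\varepsilon$ is $1/\varepsilon$, up to a constant and a factor $\log^2(1/\varepsilon)$. Three questions are left open.

- Can the logarithmic factor in Corollary 3.5(b) be removed?
- What is the optimal exponent under S1 for arbitrary compact $\mathscr A$? Our results place it between $1$ and $3$.
- Can the kernel be chosen with moderate size and derivatives? We bound only its order, and we make no claim about the cost of computing it.

## References

[1] P. G. Patzi Aquino, G. N. Silva, Dynamic programming approach for minimax control problems and optimality conditions, Commun. Optim. Theory 2026 (2026) 29.

[2] R. B. Vinter, Minimax optimal control, SIAM J. Control Optim. 44 (2005) 939–968.

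[3] D. Y. Karamzin, V. A. de Oliveira, F. L. Pereira, G. N. Silva, Minimax optimal control problem with state constraints, Eur. J. Control 32 (2016) 24–31.

[4] P. G. Patzi Aquino, M. d. R. de Pinho, G. N. Silva, Necessary optimality conditions for minimax optimal control problems with mixed constraints, ESAIM Control Optim. Calc. Var. 27 (2021) 72.

[5] A. Scagliotti, Minimax problems for ensembles of control-affine systems, SIAM J. Control Optim. 63 (2025) 502–523.

[6] F. H. Clarke, R. B. Vinter, Local optimality conditions and Lipschitzian solutions to the Hamilton-Jacobi equation, SIAM J. Control Optim. 21 (1983) 856–870.

[7] R. B. Vinter, Convex duality and nonlinear optimal control, SIAM J. Control Optim. 31 (1993) 518–538.

[8] V. Azhmyakov, V. Boltyanski, A. Poznyak, The dynamic programming approach to multi-model robust optimization, Nonlinear Anal. 72 (2010) 1110–1119.

[9] M. S. Aronna, M. Palladino, O. Sierra, Dynamic programming principle and Hamilton-Jacobi-Bellman equation for optimal control problems with uncertainty, ESAIM Control Optim. Calc. Var. 32 (2026) 5.

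[10] M. Akian, S. Gaubert, S. Liu, Y. Qi, Tropical low-rank approximation and application to optimal control of N-body systems, arXiv:2604.18785, 2026.

[11] L. G. Valiant, V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986) 85–93.

[12] R. Beigel, N. Reingold, D. Spielman, The perceptron strikes back, Proc. Sixth Structure in Complexity Theory Conference, 1991, 286–291.

[13] W. Tang, X. Ye, Koopman-based estimation of Lyapunov functions: theory on a reproducing kernel Hilbert space, arXiv:2603.01403, 2026.

[14] M. Müller-Olm, H. Seidl, A note on Karr's algorithm, ICALP 2004, Lecture Notes in Comput. Sci. 3142, 1016–1028.

[15] G. S. Tseitin, On the complexity of derivation in propositional calculus, Studies in Constructive Mathematics and Mathematical Logic, Part II, 1970, 115–125.

[16] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

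[17] A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, Amer. Math. Soc. Transl. (2) 17 (1961) 277–364.

[18] C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, Berlin, 1977.
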